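# Stability of Radial Basis Function Interpolation on Arbitrary Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Uncertainty Principle bounds the smallest eigenvalue of a radial basis function interpolation matrix from above by the smallest squared leave-one-out power function. We prove the converse for every finite set in $\mathbb R^d$, provided that the Fourier transform of the basis function is comparable to a nonincreasing doubling function. The constant depends neither on the number nor on the position of the points. The result covers all powers, thin-plate splines and Matérn kernels. It also determines, up to a constant factor, the largest nonnegative diagonal matrix that can be split off the interpolation matrix. For Gaussians and multiquadrics the converse fails, and under mild regularity assumptions the doubling condition is necessary.

## §1. Introduction

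We want to determine the order of the smallest eigenvalue of the matrix
$$A=(\phi(\|x_j-x_k\|_2))_{1\le j,k\le N}$$
for each individual set $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$, however strongly clustered it may be. Here $\phi$ is conditionally positive definite of order $m\ge0$. Thus $A$ is positive definite on the space $V$ of all $\alpha\in\mathbb R^N$ with $\sum_j\alpha_jp(x_j)=0$ for every polynomial $p$ of degree less than $m$. We assume $V\neq\{0\}$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

**Definition 1.** *The function $\phi$ has the* profile $g:(0,\infty)\to[0,\infty)$ *if $g\not\equiv0$ is nonincreasing, $\int_{\mathbb R^d}\min(1,|\omega|)^{2m}g(|\omega|)\,d\omega<\infty$, and*
$$\alpha^TA\alpha\asymp\int_{\mathbb R^d}\Big|\sum_{j=1}^N\alpha_je^{i\omega\cdot x_j}\Big|^2g(|\omega|)\,d\omega\tag{1}$$
*uniformly in $X$ and $\alpha\in V$. The profile is* doubling *if, for some $\kappa\geq 0$,*
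$$g(2r)\ge2^{-\kappa}g(r)\quad\text{for all }r>0.\tag{2}$$

The usual generalized Fourier transforms give the following examples.

| $\phi(r)$ | $g(r)$ | doubling |
|---|---|---|
| $\pm r^\beta$ for $0<\beta\notin2\mathbb N$, $\ \pm r^\beta\log r$ for $\beta\in2\mathbb N$ | $r^{-d-\beta}$ | yes |
| Matérn and Wendland functions with native space $H^{(d+\beta)/2}(\mathbb R^d)$ | $(1+r)^{-d-\beta}$ | yes |
| $\pm(1+r^2)^{\beta/2}$ for $\beta\notin 2\mathbb N_0$ | $r^{-(d+\beta)/2}K_{(d+\beta)/2}(r)$ | no |
| $e^{-r^2}$ | $e^{-r^2/4}$ | no |

The results are stated in §2. A lemma on convex sets in §3 leads to the lower bounds in §4, and §5 contains the upper bounds.

## §2. Stability and the Power Function

Absolute errors in the data reach the radial coefficients of the interpolant with a factor of at most $1/\lambda$, see [11], where
$$\lambda:=\min\{\alpha^TA\alpha:\ \alpha\in V,\ \|\alpha\|_2=1\}.$$
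We compare $\lambda$ with the numbers
$$P_j^2:=\min\{\alpha^TA\alpha:\ \alpha\in V,\ \alpha_j=1\},\qquad P_{\min}:=\min_jP_j .$$
Here $P_j$ is the value at $x_j$ of the power function of $X\setminus\{x_j\}$. If $\alpha_j$ vanishes on all of $V$, we set $P_j=\infty$ and $P_j^2\alpha_j^2=0$. For $m=0$ one has $P_j^{-2}=(A^{-1})_{jj}$. The definitions give
$$P_{\min}^2/N\le\lambda\le P_{\min}^2,\tag{3}$$
and the right-hand inequality is the Uncertainty Principle of Schaback [10], [12].

The standard lower bounds for $\lambda$ involve the minimal distance $q$ of the points. They go back to Ball, Narcowich, Sivakumar and Ward [1], [9], and later developments are in [5], [14]. For the first two rows of the table they read $\lambda\gtrsim q^\beta$ when $q\le 1$. This is sharp for the worst sets with a given $q$, but it can be too small by an arbitrarily large factor for a particular set.

Schaback [11] obtains this bound by subtracting from $A$ a diagonal matrix generated by a positive definite function of small support, and he asks how much can be subtracted. We consider this question for a fixed set $X$ and allow all nonnegative diagonal matrices. If the difference is to remain positive semidefinite on $V$, the $j$-th diagonal entry cannot exceed $P_j^2$. Our main result says that a fixed fraction of all these $N$ limits can be reached simultaneously.

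**Theorem 2.** *Let $\phi$ have a doubling profile. Then there is $c>0$ such that, for every finite set $X\subset\mathbb R^d$,*
$$\alpha^TA\alpha\ \ge\ c\sum_{j=1}^NP_j^2\alpha_j^2\qquad\text{for all }\alpha\in V.\tag{4}$$
*In particular,*
$$c\,P_{\min}^2\le\lambda\le P_{\min}^2.\tag{5}$$
*The constant depends only on $d$, $m$, $\kappa$ and the constants in* (1). *It is unchanged by scaling of $\phi$.*

For the last two rows of the table, the trivial lower bound in (3) is essentially optimal. Write $W(r):=\int_{|\omega|>r}g(|\omega|)\,d\omega$.

**Theorem 3.** *Let $\phi$ have a profile for which there is no $c>0$ with $W(2r)\ge cW(r)$ for all $r>0$. Then, for each $N\ge\max(3,m+2)$,*
$$\frac1N\ \le\ \inf_{\#X=N}\frac{\lambda}{P_{\min}^2}\ \le\ \frac1{N-3/2}.$$

**Corollary 4.** *Let $\phi$ have a profile $g$ such that $g(2r)\gtrsim g(r)$ for small $r$, and such that $r^{d+\eta}g(r)$ is nonincreasing for large $r$ and some $\eta>0$. Then the following are equivalent:*

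1. *(5) holds for all $X$ with one constant $c>0$;*
2. *(4) holds for all $X$ with one constant $c>0$;*
3. *$g$ is doubling.*

The closest results known to us concern other function spaces. Chalmoukis, Dayan and Hartz [4] show that strong separation implies simple interpolation in complete Pick spaces, which is an analogue of (5). Fefferman, Israel and Luli [7] describe traces of $L_p$ Sobolev spaces on arbitrary finite sets for $p>d$, whereas native spaces have $p=2$. Yang, Yuan and Zhao [15] give a trace formula for second-order spaces in the plane with $1<p<2$, which implies an $L_p$ analogue of (4) there.

## §3. Selections from Moving Convex Sets

We shall have to follow a moving convex set of polynomials through the scales. The speed must stay bounded, the selected point must stay well inside the set, and no knowledge of finer scales may be used.

For a fixed norm, this belongs to the theory of Lipschitz selections of Shvartsman [13] and Fefferman and Shvartsman [8]. Here the norm changes at each step. We control this change by a lexicographically ordered list of ranks, an idea related to the labels of Fefferman [6] and to the complexity used in [3].

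Let $\Pi$ be the space of polynomials of degree at most $M$ on $\mathbb R^d$, and let $D=\dim\Pi$. For $p\in\Pi$, let $|p|$ be the Euclidean norm of the coefficients, $p_k$ the homogeneous part of degree $k$, and $p_{\le k}$ the truncation to degrees up to $k$. Linear functionals $\xi$ on $\Pi$ are identified with coefficient vectors and split into parts $\xi_k$ in the same way. Put
$$p^{[t]}:=p(2^{-t}\,\cdot\,),\qquad|p|_t:=|p^{[t]}|.$$
A star marks dual norms, so that $|\xi|_t^*\asymp\max_k2^{tk}|\xi_k|$.

**Definition 5.** *Let $\Lambda\ge1$. A* track *is a finite sequence of nonempty compact convex sets $K_0,\dots,K_T\subset\Pi$ and Euclidean norms $\|\cdot\|_0,\dots,\|\cdot\|_T$ with two properties.*

1. *The Hausdorff distance between $K_t$ and $K_{t-1}$ in the norm $\|\cdot\|_t$ is at most $1$, where $K_{-1}=\{0\}$.*
2. *There are $z\in\mathbb R^d$ and numbers $\epsilon_t>0$ such that, for all $t$ and $p$,*
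$$\Lambda^{-1}|p(z+\cdot)|_t\le\epsilon_t\|p\|_t\le\Lambda|p(z+\cdot)|_t .$$

With $E_t:=K_t-K_t$, the *width* and the *slack* of a functional are
$$w_t(\xi):=\max_{E_t}\xi,\qquad s_t(\xi,p):=\xi(p)-\min_{K_t}\xi .$$

**Lemma 6.** *There are constants $\delta,C>0$ and a rule, all depending only on $d,M,\Lambda$, with the following property. The rule computes a point $p^t\in K_t$ from $p^{t-1}$, $K_t$ and $\|\cdot\|_t$ alone, starting at $p^{-1}=0$. On every track,*
$$\|p^t-p^{t-1}\|_t\le C\quad\text{and}\quad s_t(\xi,p^t)\ge\delta\,w_t(\xi)\qquad\text{for all }t\text{ and }\xi.\tag{6}$$

**Proof:** Put $n=(D+1)^{M+1}$ and $G=4^D(M+1)+1$. For an integer parameter $\nu\ge2$ define
$$\eta_n=1,\qquad\eta_{i-1}=\frac{\eta_i}{8n(D+1)},\qquad C_i=\nu^{(G+1)i}.$$
Let $Z_t$ be the centroid of $K_t$ within its affine hull. The classical Minkowski–Radon inequality gives $s_t(\xi,Z_t)\ge w_t(\xi)/(D+1)$.

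*The rule.* Distances are taken in $\|\cdot\|_t$. Let $p^{t,0}$ be the point of $K_t$ nearest to $p^{t-1}$. For $1\le i\le n$, let $p^{t,i}$ be the point of
$$K_t^i:=(1-\eta_i)K_t+\eta_iZ_t$$
nearest to $p^{t,0}$, and let $d_i(t)$ be their distance. With $\theta_i(t):=\min(1,C_i/d_i(t))$, set
$$p^t:=\frac1n\sum_{i=1}^n\Big((1-\theta_i(t))\,p^{t,0}+\theta_i(t)\,p^{t,i}\Big).\tag{7}$$
The first bound in (6) holds with $C=1+C_n$. We claim that the second holds with $\delta=\eta_0$ for some $\nu$.

*Conventions.* Suppose not, and choose for each $\nu$ a track on which it fails. After translation we may assume $z=0$. From now on all objects are sequences indexed by $\nu$, and limits are taken along a fixed free ultrafilter. Statements need only hold on a set of the ultrafilter. In particular, $a\lesssim b$ means $\lim a/b<\infty$, and a quantity ranging in a fixed finite set may be regarded as constant.

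A *state of level $i$* is a triple $(t,R,\xi)$ with $t\geq 0$, $R>0$ and
$$w_t(\xi)\to1,\qquad\lim s_t(\xi,p^t)\le\eta_i,\qquad R|\xi|_t^*\to0 .$$
Our assumption provides a state of level $0$, since $R$ can be taken as small as we like.

Let $L(t,R)\subset\Pi$ be the linear space of all finite limits of $f^{[t]}/R$ with $f\in o(1)E_t$. Define
$$r_k(t,R):=\dim\{p_{\le k}:\ p\in L(t,R)\},$$
and call $(r_0,\dots,r_M)$ the *signature*. There are at most $n$ possible signatures. It therefore suffices to prove the following claim.

*For $1\le i\le n$, every state $(t,R,\xi)$ of level $i-1$ gives rise to a state of level $i$ whose signature is lexicographically smaller.*

*Step 1: The $i$-th correction has been slow.* We show, for $0\le h\le t$, that
$$\sum_{h<u\le t}\|\xi\|_u^*=o(1/C_{i-1})\quad\Longrightarrow\quad\sum_{u=h}^t\frac1{d_i(u)}\le\frac1{C_i}.\tag{8}$$
Under the hypothesis, $w_u(\xi)\to1$ uniformly for $h\le u\le t$. Put $\sigma=4n\eta_{i-1}$ and $\sigma_u(p)=\min(\sigma,s_u(\xi,p))$. This function is concave and nonnegative on $K_u$, and it equals $\sigma$ at $p^{u,k}$ for all $k\ge i$.

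For $k<i$, the $k$-th point averaged in (7) lies within distance $C_{i-1}$ of $p^{u,0}$. Moreover, $s_u(\xi,p^{u,0})$ and $s_{u-1}(\xi,p^{u-1})$ differ by at most $2\|\xi\|_u^*$. Hence, for $h<u\le t$,
$$\sigma_u(p^u)\ge\sigma_{u-1}(p^{u-1})+\frac{\theta_i(u)}n\big(\sigma-\sigma_u(p^{u,0})\big)-(2+C_{i-1})\|\xi\|_u^*.$$
Summing without the nonnegative middle term shows $\sigma_u(p^{u,0})\le\eta_{i-1}+o(1)\le\sigma/2$ for these $u$. Concavity also gives $\sigma_h(p^h)\ge\theta_i(h)\sigma/n$. Summing again, now with the middle term, we find
$$\frac{\sigma}{2n}\sum_{u=h}^t\theta_i(u)\le\eta_{i-1}+o(1).$$
So the sum of the $\theta_i(u)$ is less than $1$, and each of them equals $C_i/d_i(u)$. This proves (8).

*Step 2: Reduction to finitely many functionals.* Let $\mathcal R$ be the class of all $\zeta$ with
$$w_t(\zeta-\xi)+R|\zeta|_t^*\to0 .$$
Each of them can replace $\xi$ in the state. We show that there is $\mathcal R_0\subset\mathcal R$ with at most $4^D$ elements such that every $\zeta\in\mathcal R$ has some $\zeta'\in\mathcal R_0$ with
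$$|\zeta'_k|\le(D+1)|\zeta_k|\quad\text{for all }k.\tag{9}$$

Take $e_1,\dots,e_D\in E_t$ with $w_t(\zeta)\asymp\max_l|\zeta(e_l)|$ for all $\zeta$, for instance an Auerbach basis of $E_t$ padded with zeros. Consider the $2D$ affine functions of $\zeta$ given by its $D$ coefficients and by the numbers $(\zeta-\xi)(e_l)$. Call a functional a *vertex* if it is the only common zero of some $D$ of them. There are at most $4^D$ vertices.

Prescribing the weak signs that these functions have at a given $\zeta$ defines a polyhedron without lines. Thus $\zeta$ is a convex combination of at most $D+1$ of its vertices plus a recession direction. At the vertex of largest weight, each of the $2D$ functions is at most $D+1$ times as large in modulus as at $\zeta$. We enumerate the vertices for each $\nu$, and let $\mathcal R_0$ consist of those resulting sequences which belong to $\mathcal R$.

*Step 3: Choice of a degree and of an earlier time.* For $0\le y\le t+1$ and $0\le u\le t$, put $\pi_u(y)=\min(1,(y-t+u)_+)$. These weights cover a time span of length $y$ that ends at $t$. For $y>0$ let $h(y)$ be the least $u$ with $\pi_u(y)>0$, so that $\pi_u(y)=1$ for $u>h(y)$. Define
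$$\mu_k(y):=\sum_u\pi_u(y)\epsilon_u2^{uk},\qquad N_y(\zeta):=\sum_k\mu_k(y)|\zeta_k|\asymp\sum_u\pi_u(y)\|\zeta\|_u^*.$$
The function $y\mapsto\min_{\mathcal R_0}N_y$ is continuous and nondecreasing, and it vanishes at $0$. It is $\gtrsim1$ at $t+1$, because $w_t(\zeta)\le2\sum_{u\le t}\|\zeta\|_u^*$. Hence it takes each of the values $\gamma_l=\nu^l/C_i$, $1\le l\le G$, at some point $y_l$.

For each $l$, choose a minimizer $\zeta\in\mathcal R_0$ at $y_l$ and the largest degree $k$ with $\lim\mu_k(y_l)|\zeta_k|/\gamma_l>0$. By the choice of $G$, two indices produce the same minimizer and the same degree.

We take this minimizer as our $\xi$, and call the degree $b$. Denote the two points by $y<y'$ and the two values by $\gamma,\gamma'$. Put $h=h(y)$, $h'=h(y')$ and $B=1/|\xi_b|$. Then
$$\mu_b(y)\asymp\gamma B,\qquad\mu_b(y')\asymp\gamma'B,\qquad\mu_k(y)|\xi_k|=o(\gamma)\ \text{ for }k>b.\tag{10}$$
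We also have $\gamma=o(\gamma')$, $\gamma'C_{i-1}\to0$ and $\gamma'C_i\to\infty$. In particular, (8) applies with $h'$.

The weights $\pi_u(y')-\pi_u(y)$ are nonnegative and vanish outside $[h',h]$. With these weights, the sum of $\epsilon_u2^{ub}/B$ is $\asymp\gamma'$ by (10). The sum of $\epsilon_u|\xi|_u^*+\gamma'C_i/d_i(u)$ is $\lesssim\gamma'$ by (8). So there is a time $\tau\in[h',h]$ at which the second expression is $\lesssim$ the first. With $R':=B2^{-\tau b}$ this means
$$R'|\xi|_\tau^*\lesssim1,\qquad\frac1{d_i(\tau)}=o\Big(\frac{\epsilon_\tau}{R'}\Big).\tag{11}$$

*Step 4: The new state.* Separate $p^{\tau,0}$ from $K_\tau^i$. This gives a functional $\zeta\neq0$ with
$$s_\tau(\zeta,p^{\tau,0})+d_i(\tau)\|\zeta\|_\tau^*\le\eta_i\,w_\tau(\zeta),$$
which we normalize by $w_\tau(\zeta)=1$. Then $\|\zeta\|_\tau^*\le1/d_i(\tau)\le1/C_i\to0$. Consequently $w_{\tau-1}(\zeta)\to1$, which forces $\tau\ge1$, and $\lim s_{\tau-1}(\zeta,p^{\tau-1})\le\eta_i$.

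Put $R^+=\max(R',\epsilon_\tau)$. The bound on $\|\zeta\|^*_\tau$ and (11) give $R^+|\zeta|_\tau^*\to0$. Thus $(\tau-1,R^+,\zeta)$ is a state of level $i$.

Every $f\in o(1)E_{\tau-1}$ has some $\tilde f\in o(1)E_\tau$ with $|\tilde f-f|_\tau=o(\epsilon_\tau)$. Using $(R'/R^+)\tilde f$, we see that $p\mapsto p(\cdot/2)$ maps $L(\tau-1,R^+)$ into $L(\tau,R')$. Hence $r_k(\tau-1,R^+)\le r_k(\tau,R')$ for all $k$, and it remains to prove
$$r_k(\tau,R')\le r_k(t,R)\ \text{ for }k<b,\qquad r_b(\tau,R')<r_b(t,R).\tag{12}$$

*Step 5: An additional direction.* The infimum over all $\zeta$ of
$$w_t(\xi-\zeta)+R|\zeta|_t^*+N_y(\zeta)/\gamma$$
has a positive limit. Otherwise some $\zeta\in\mathcal R$ would have $N_y(\zeta)=o(\gamma)$, and by (9) so would an element of $\mathcal R_0$.

The infimal convolution of two support functions is the support function of the intersection. So there is $f^*\in E_t$ with
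$$\xi(f^*)\gtrsim1,\qquad|f^*_k|\le R2^{tk}+\mu_k(y)/\gamma\quad\text{for all }k.$$
From $R|\xi|_t^*\to0$ we obtain
$$R=o(B2^{-tb}).\tag{13}$$
The weights $\pi_u(y)$ vanish for $u<\tau$. Therefore (10) and (13) give
$$|f^*_k|\lesssim B2^{\tau(k-b)}\ \text{ for }k\le b,\qquad|f^*_k|\lesssim B2^{t(k-b)}\ \text{ for }k>b.\tag{14}$$
For $k>b$ we also have $\xi(f^*_k)\to0$, and
$$R'2^{\tau k}|\xi_k|\le B|\xi_k|\,\mu_k(y)/\mu_b(y)\to0 .$$
Together with (11), the last estimate shows that $\xi_\infty(p):=\lim R'\xi(p(2^\tau\cdot))$ is a finite functional which depends only on $p_{\le b}$. It vanishes on $L(\tau,R')$, because $w_\tau(\xi)\to1$.

The polynomial $p^*:=\lim(f^*_{\le b})^{[\tau]}/R'$ is finite by (14), and $\xi_\infty(p^*)=\lim\xi(f^*)>0$. Thus $p^*$ is not the truncation to degree $b$ of any element of $L(\tau,R')$.

*Step 6: Transport from $\tau$ to $t$.* Fix $k\le b$. Put $r=r_k(\tau,R')$ and $R''=R'2^{(\tau-t)k}$. Choose $r$ polynomials $f\in o(1)E_\tau$ for which the limits of $f^{[\tau]}/R'$ are finite and have linearly independent truncations to degree $k$.

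By the Hausdorff condition, each $f$ has a partner $\tilde f\in E_t$ with
$$|(\tilde f-f)_e|\lesssim\sum_{\tau<u\le t}\epsilon_u2^{ue}\quad\text{in every degree }e.$$
Since $\mu_b(y')=o(B)$, this sum is $o(R'2^{\tau e})$ for $e\le k$. It follows that it is $o(R''2^{te})$ for $e>k$. If $k=b$, we add $f^*$ to the list of the $\tilde f$. By Step 5, the list has two properties:

- the polynomials $(\tilde f_{\le k})^{[\tau]}/R'$ have finite, linearly independent limits;
- the parts of degree greater than $k$ of $\tilde f^{[t]}/R''$ are bounded.

Passing from $(\tilde f_{\le k})^{[\tau]}/R'$ to $(\tilde f_{\le k})^{[t]}/R''$ multiplies the part of degree $e$ by $2^{(t-\tau)(k-e)}\ge1$. So the Gram matrix of the latter polynomials is bounded below, and linear combinations with bounded coefficients make them orthonormal.

The same combinations $F$ of the $\tilde f$ lie in $O(1)E_t$, and $F^{[t]}/R''$ is bounded. Since $R''\ge B2^{-tb}$, (13) gives $(R/R'')F\in o(1)E_t$. Hence the limits of $F^{[t]}/R''$ belong to $L(t,R)$, and their truncations to degree $k$ are orthonormal. This proves (12), the claim, and the lemma. □

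## §4. Lower Bounds for Eigenvalues

To prove (4), we combine $N$ multiples of Lagrange functions into one function. It should retain a fixed fraction of each of their data values, while its squared norm is controlled by the sum of their squared norms. At each location and scale we select a point from the convex hull of their Taylor polynomials.

The selections are glued along a tree whose nodes are sequences of grid points. A tree of this kind, with weights from B-spline refinement, is used in [15].

**Proof of Theorem 2:** We may assume equality in (1). Until the last step we also assume that $m=0$ and that $g$ is constant on $(0,1]$.

The native space consists of the real functions $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$ with $\|f\|^2:=\int|\hat f(\omega)|^2/g(|\omega|)\,d\omega<\infty$. For these, $\hat f\in L_1$ and
$$\sum_j\alpha_jf(x_j)\le\|f\|\,(\alpha^TA\alpha)^{1/2}.\tag{15}$$
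The Lagrange functions $u_j$ satisfy $u_j(x_k)=\delta_{jk}$ and $\|u_j\|=1/P_j$. Fix $\alpha\ne0$ and put
$$U_j:=\alpha_jP_j^2u_j,\qquad S:=\sum_j\|U_j\|^2=\sum_jP_j^2\alpha_j^2 .$$

*Step 1: Splitting into scales.* Let $e_0=g(1)$ and $e_t=g(2^t)-g(2^{t+1})$ for $t\ge1$. Define
$$v_t:=\sum_{\tau=0}^t2^{-(\kappa+1)(t-\tau)}e_\tau>0 .$$
Then $v_\tau\le2^{(\kappa+1)(t-\tau)}v_t$ for $\tau\le t$, and (2) gives $\sum_{\tau\ge t}v_\tau\asymp g(2^t)$. Fix an integer $M\ge\kappa+1$. These two facts imply
$$v(\omega):=\sum_{2^t\ge|\omega|}v_t\ \asymp\ \sum_{t\ge0}v_t(1+2^{-t}|\omega|)^{-2M}\ \asymp\ g(|\omega|).$$
By the Cauchy–Schwarz inequality on the Fourier side, finite sums of smooth functions satisfy
$$\Big\|\sum_tF_t\Big\|^2\lesssim\sum_tv_t^{-1}\sum_{|\gamma|\le M}4^{-t|\gamma|}\|\partial^\gamma F_t\|_{L_2}^2.\tag{16}$$

Conversely, split a function $f$ of the native space as $f=\sum_tf_t$, where $\hat f_t=\hat f\,v_t/v$ on $|\omega|\le2^t$ and $\hat f_t=0$ elsewhere. Then $\sum_t\|f_t\|_{L_2}^2/v_t\asymp\|f\|^2$.

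*Step 2: Local polynomials.* For $a\in2^{-t}\mathbb Z^d$, let $J_{t,a}f\in\Pi$ be the Taylor polynomial of $f_0+\dots+f_t$ at $a$. At level $t=-1$ we use the zero polynomial. Put
$$\rho_{t,a}(f):=\sum_{|\gamma|\le M}2^{-t|\gamma|}|\partial^\gamma f_t(a)|+2^{-t(M+1)}\sum_{\tau<t}\ \sum_{|\gamma|=M+1}\ \sup_{\|x-a\|_\infty\le3\cdot2^{-t}}|\partial^\gamma f_\tau(x)|.$$
Taylor's formula gives
$$|(J_{t,a}f-J_{t-1,a'}f)(a+\cdot)|_t\lesssim\rho_{t,a}(f)\quad\text{if }\|a-a'\|_\infty\le3\cdot2^{-t}.\tag{17}$$
Sobolev's embedding on each cube, followed by Bernstein's inequality, yields
$$\Big(2^{-td}\sum_a\rho_{t,a}(f)^2\Big)^{1/2}\lesssim\sum_{\tau\le t}2^{-(M+1)(t-\tau)}\|f_\tau\|_{L_2}.$$
We divide by $\sqrt{v_t}$, use the bound for $v_\tau/v_t$, and apply Young's inequality for sequences. The result is
$$\sum_tv_t^{-1}2^{-td}\sum_a\rho_{t,a}(f)^2\lesssim\|f\|^2.\tag{18}$$
Finally, dominated convergence on the Fourier side shows that
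$$\max_{a:\ \|a-x\|_\infty\le2^{-t}}|J_{t,a}f(x)-f(x)|\to0\quad\text{as }t\to\infty.\tag{19}$$
Indeed, the Taylor remainder is $\lesssim\int_{|\omega|\le2^t}(2^{-t}|\omega|)^{M+1}|\hat f|\,d\omega$.

Let $\epsilon_{t,a}$ be a sufficiently large fixed multiple of $\max_j\rho_{t,a}(U_j)$, increased slightly where necessary to make it positive. Summing (18) over $f=U_j$, we can ensure
$$\sum_tv_t^{-1}2^{-td}\sum_a\epsilon_{t,a}^2\lesssim S.\tag{20}$$
Define
$$K_{t,a}:=\operatorname{conv}\{0,J_{t,a}U_1,\dots,J_{t,a}U_N\},\qquad\|p\|_{t,a}:=|p(a+\cdot)|_t/\epsilon_{t,a}.$$

*Step 3: Gluing.* Take a smooth $\chi\ge0$ with support in $[-1,1]^d$ whose integer translates sum to one. For a sequence $\mathbf a=(a_0,\dots,a_t)$ with $a_u\in2^{-u}\mathbb Z^d$, put
$$\Theta_{\mathbf a}(x):=\prod_{u=0}^t\chi(2^u(x-a_u)).$$
Let $\mathcal A_t$ be the set of these sequences with $\Theta_{\mathbf a}\not\equiv0$. The $\Theta_{\mathbf a}$ with $\mathbf a\in\mathcal A_t$ form a locally finite partition of unity, and each $\Theta_{\mathbf a}$ is the sum of the functions of its one-step extensions. Moreover,
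$$\sum_{\mathbf a\in\mathcal A_t}|\partial^\gamma\Theta_{\mathbf a}(x)|\lesssim\Big(\sum_{u=0}^t2^u\Big)^{|\gamma|}\lesssim2^{t|\gamma|},\qquad|\gamma|\le M.\tag{21}$$
To see this, apply Leibniz' rule. The sum over $\mathbf a$ then factors over the levels $u$. A level contributes $1$ if it is not differentiated, and $O(2^{ul})$ if it is differentiated $l$ times.

For $\mathbf a\in\mathcal A_t$, the sets $K_{u,a_u}$ and norms $\|\cdot\|_{u,a_u}$ form a track, with $\Lambda$ depending only on $d$ and $M$. Indeed, any $z$ with $\Theta_{\mathbf a}(z)\ne0$ satisfies $\|z-a_u\|_\infty\le2^{-u}$ for all $u$, and (17) gives the Hausdorff condition.

Lemma 6 therefore provides polynomials $p^{\mathbf a}\in K_{t,a_t}$. The rule uses neither $z$ nor later levels, so $p^{\mathbf a}$ is computed from $p^{\mathbf a^-}$, where $\mathbf a^-$ is $\mathbf a$ without its last entry. For $T\ge0$ set
$$F:=\sum_{\mathbf a\in\mathcal A_T}\Theta_{\mathbf a}\,p^{\mathbf a}=\sum_{t=0}^TF_t,\qquad F_t:=\sum_{\mathbf a\in\mathcal A_t}\Theta_{\mathbf a}\,(p^{\mathbf a}-p^{\mathbf a^-}).$$
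By (21) and the first bound in (6),
$$2^{-t|\gamma|}|\partial^\gamma F_t(x)|\lesssim\max\{\epsilon_{t,a}:\ \|x-a\|_\infty\le2^{-t}\},\qquad|\gamma|\le M .$$
Now (16) and (20) give $\|F\|^2\lesssim S$, uniformly in $T$.

Apply the second bound in (6) to the functional $p\mapsto\alpha_kp(x_k)$. Suppose $\Theta_{\mathbf a}(x_k)\ne0$. By (19), the values of this functional on the generators of $K_{T,a_T}$ are $0$ and $\delta_{jk}P_k^2\alpha_k^2+o(1)$ as $T\to\infty$. Therefore
$$\alpha_kp^{\mathbf a}(x_k)\ge\delta P_k^2\alpha_k^2-o(1)$$
uniformly in these $\mathbf a$. The same bound holds for the convex combination $\alpha_kF(x_k)$. We sum over $k$, use (15), and let $T\to\infty$. This gives $\delta S\lesssim S^{1/2}(\alpha^TA\alpha)^{1/2}$, which is (4).

*Step 4: General profiles and orders.* For $\eta>0$, the profile $g(\max(r,\eta))$ satisfies (2) with the same $\kappa$. Through the integral in (1) it defines an inner product $\langle\cdot,\cdot\rangle_\eta$ on all of $\mathbb R^N$. Let $P_{j,\eta}$ and $P^V_{j,\eta}$ be the corresponding power function values, with the minimum taken over $\mathbb R^N$ and over $V$, respectively.

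There are unit vectors $h_j$ with $\langle\alpha,h_j\rangle_\eta=P_{j,\eta}\alpha_j$. After scaling, Steps 1 to 3 show that
$$\sum_j\langle\alpha,h_j\rangle_\eta^2\le C\langle\alpha,\alpha\rangle_\eta$$
with $C=C(d,\kappa)$.

The orthogonal complement $V^\perp$ has dimension at most $Q$, the dimension of the polynomials of degree less than $m$. So the squared norms of the projections of the $h_j$ onto $V^\perp$ sum to at most $CQ$. For all but at most $2CQ$ indices this squared norm is at most $1/2$, and then $(P^V_{j,\eta})^2\le2P_{j,\eta}^2$. For each remaining index, $(P^V_{j,\eta})^2\alpha_j^2\le\langle\alpha,\alpha\rangle_\eta$ holds on $V$ by definition. Hence
$$\sum_j(P^V_{j,\eta})^2\alpha_j^2\le2C(1+Q)\langle\alpha,\alpha\rangle_\eta\quad\text{for all }\alpha\in V.$$
As $\eta\to0$, the forms increase to $\alpha^TA\alpha$ on the finite-dimensional space $V$, and $P^V_{j,\eta}\to P_j$. □

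Theorem 2 reduces stability estimates to the construction of one Lagrange function at a time. As an example, we sharpen Theorem 4 of [11]. Let $q_{j,1}\le q_{j,2}\le\dots$ be the distances from $x_j$ to the other points, where distances that are missing or exceed $1$ are replaced by $1$.

**Corollary 7.** *Let the generalized Fourier transform of $\phi$ be at least a positive multiple of $(1+r)^{-d-\beta}$, where $\beta>0$, and put $n=\lceil\beta/2\rceil-1$. Then, uniformly in $X$ and $\alpha\in V$,*
$$\alpha^TA\alpha\gtrsim\sum_j(q_{j,1}\cdots q_{j,n})^2\,q_{j,n+1}^{\beta-2n}\,\alpha_j^2 .$$

**Proof:** By comparison of the quadratic forms, it suffices to treat $m=0$ and $g(r)=(1+r)^{-d-\beta}$. Put $\rho=q_{j,n+1}$. Scale a fixed smooth bump function so that it equals $1$ at $x_j$ and is supported in the open ball of radius $\rho$ about $x_j$.

For each other point $x_k$ in this ball, multiply by the affine function
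$$1-\frac{(x-x_j)\cdot(x_k-x_j)}{\|x_k-x_j\|_2^2}.$$
There are at most $n$ such factors. The product $u$ satisfies $u(x_k)=\delta_{jk}$ for all $k$, and scaling gives $\|u\|\lesssim\rho^{-\beta/2}\prod_{l\le n}(\rho/q_{j,l})$. Now (15) yields $P_j\ge1/\|u\|$, and (4) applies. □

For instance, let $\beta>2$ and $q\le h\le1$, and suppose that each point has at most one other point closer than $h$. Then $\lambda\gtrsim q^2h^{\beta-2}$, in place of the classical $q^\beta$.

## §5. Upper Bounds for Eigenvalues

Theorem 3 follows from a flat limit on a line. Such limits are studied in detail in [2]. We give a direct argument that needs no smoothness of $\phi$.

**Proof of Theorem 3:** The lower bound is (3). Put $n=N-1$ and $y_j=\cos(j\pi/n)$ for $0\le j\le n$, and take the points $(y_j/r,0,\dots,0)$ with $r>0$. The moments $\mu_k=\sum_j\alpha_jy_j^k$, $0\le k\le n$, are coordinates on $\mathbb R^N$. The space $V$ is given by $\mu_k=0$ for $k<m$. In this proof, constants may depend on $N$.

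The mean of $|\sum_j\alpha_je^{iy_j\omega_1}|^2$ over the ball $|\omega|\le s$ is comparable to $\sum_{k\le n}\min(1,s)^{2k}\mu_k^2$, uniformly in $s>0$. For small $s$ this follows from Taylor's formula. For $s\to\infty$ the mean tends to $\|\alpha\|_2^2$, and compactness covers the remaining range.

The mean of $\min(1,|\omega|)^{2k}$ over the same ball is comparable to $\min(1,s)^{2k}$. Since $g(|\omega|)$ is a superposition of indicator functions of balls, we get on $V$
$$\alpha^TA\alpha\asymp\sum_{k=m}^nI_k(r)\mu_k^2,\qquad I_k(r):=\int\min(1,|\omega|/r)^{2k}g(|\omega|)\,d\omega.\tag{22}$$

Suppose that $I_n(r)\ge2\theta^2I_{n-1}(r)$ for all $r$, with some $\theta\in(0,1)$. Then the region $|\omega|\le\theta r$ contributes at most half of $I_n(r)$. Thus
$$(\theta/2)^{2n}W(\theta r/2)\le I_n(r)\le2W(\theta r)$$
for all $r$, contrary to the hypothesis. So $I_n(r)/I_{n-1}(r)\to0$ along some sequence of values $r$.

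Let $\lambda=\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of the quadratic form on $V$. The $I_k$ are nonincreasing in $k$, so (22) gives $\lambda_1\lesssim I_n$ and $\lambda_2\gtrsim I_{n-1}$. It also shows that the moments of order less than $n$ of the first unit eigenvector $e$ tend to zero.

Up to sign, $e$ therefore tends to the normalized vector of divided difference weights. For our nodes these weights are proportional to $(\frac12,-1,1,\dots,\pm\frac12)$, a vector of squared norm $N-3/2$. Expansion in the eigenbasis gives $P_j^{-2}\le e_j^2/\lambda_1+1/\lambda_2$. Hence
$$\frac\lambda{P_{\min}^2}\le\max_je_j^2+\frac{\lambda_1}{\lambda_2}\to\frac1{N-3/2}.\qquad\square$$

**Proof of Corollary 4:** By Theorem 2, only the implication from (5) to (2) remains. If (5) holds for all $X$, then Theorem 3 gives $W(2r)\gtrsim W(r)$. In particular, $g$ is positive everywhere. For large $r$, the two monotonicity assumptions yield
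$$r^dg(r)\lesssim W(r/2)\lesssim W(2r)\lesssim r^dg(2r).$$
For small $r$ the doubling inequality is assumed, and on compact intervals it follows from positivity and monotonicity. □

In the positive definite case, the power functions also control a fixed fraction of the whole spectrum.

**Corollary 8.** *Let $m=0$, let $\phi$ have a doubling profile, and let $c$ be as in Theorem 2. Order the points so that $P_1\le\dots\le P_N$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $A$. Then $\lambda_k\ge cP_k^2$ for all $k$, and $\lambda_k\le2P_l^2$ whenever $2k/c\le l\le N$.*

**Proof:** The lower bound follows from (4) and the minimax principle. The matrix $(P_iP_j(A^{-1})_{ij})_{i,j\le l}$ is positive definite and has trace $l$. By (4), its norm is at most $1/c$. So at least $cl/2\ge k$ of its eigenvalues are at least $1/2$. Consequently $A^{-1}$ has at least $k$ eigenvalues that are at least $1/(2P_l^2)$. □

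The proof of Lemma 6 is indirect and gives no numerical value for $c$. Theorems 2 and 3 also leave undecided those irregular profiles for which $W$ is doubling but $g$ is not.

## References

1. Ball, K., N. Sivakumar, and J. D. Ward, On the sensitivity of radial basis interpolation to minimal data separation distance, Constr. Approx. **8** (1992) 401–426.
2. Barthelmé, S., and K. Usevich, Spectral properties of kernel matrices in the flat limit, SIAM J. Matrix Anal. Appl. **42** (2021) 17–57.
3. Carruth, J., A. Frei-Pearson, A. Israel, and B. Klartag, A coordinate-free proof of the finiteness principle for Whitney's extension problem, Rev. Mat. Iberoam. **36** (2020) 1917–1956.
4. Chalmoukis, N., A. Dayan, and M. Hartz, Simply interpolating sequences in complete Pick spaces, arXiv:2306.13602.
5. Diederichs, B., and A. Iske, Improved estimates for condition numbers of radial basis function interpolation matrices, J. Approx. Theory **238** (2019) 38–51.
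6. Fefferman, C., A sharp form of Whitney's extension theorem, Ann. of Math. **161** (2005) 509–577.
7. Fefferman, C., A. Israel, and G. K. Luli, Sobolev extension by linear operators, J. Amer. Math. Soc. **27** (2014) 69–145.
8. Fefferman, C., and P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. **28** (2018) 1641–1705.
9. Narcowich, F. J., and J. D. Ward, Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices, J. Approx. Theory **69** (1992) 84–109.
10. Schaback, R., Error estimates and condition numbers for radial basis function interpolation, Adv. Comput. Math. **3** (1995) 251–264.
11. Schaback, R., Stability of radial basis function interpolants, in *Approximation Theory X*, C. K. Chui, L. L. Schumaker, and J. Stöckler (eds.), Vanderbilt University Press, 2002.
12. Schaback, R., Small errors imply large instabilities, arXiv:2203.04593.
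13. Shvartsman, P., Barycentric selectors and a Steiner-type point of a convex body in a Banach space, J. Funct. Anal. **210** (2004) 1–42.
14. Wenzel, T., and A. Iske, Spectral alignment of kernel matrices and applications, arXiv:2409.04263.
15. Yang, D., W. Yuan, and Y. Zhao, Planar Sobolev extension and trace, arXiv:2612.16956.
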